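# Reacquiring a Lost Target: Sharp Sensor Thresholds for Target Tracking with Controlled Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Track-MDP model of target tracking, a target that stays unobserved for too long is located by an expensive safe sensing action. This paper asks how often that action is needed when the target is a random walk on a large planar grid and at most $k$ sensors may be on at a time. It is shown that the smallest possible probability that a lost target remains undetected for $T$ steps is $T^{-\Theta+o(1)}$. The exponent is explicit and depends only on $\kappa$, the area sensed per step in units of the step covariance. A deterministic index policy attains it. The expected reacquisition time can be made finite if $\kappa>27\pi/4$, and is infinite under every policy if $\kappa<27\pi/4$. The exponent of the greedy policy, which senses the most probable cells, is also determined. It is always strictly smaller, and its threshold is $8\pi$. Thus six sensors reacquire a simple random walk in finite expected time, five cannot, and the greedy policy needs seven.

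## I. Introduction

We study target tracking with controlled sensing (TTCS). A target moves over a grid of cells, and a controller saves energy by switching on only a few cell sensors at each step. Such a controller can lose the target. In the Track-MDP of Subramaniam, Gerogiannis, Hare and Veeravalli [1], this is handled by a safe sensing action, which locates the target after $T_{\max}+1$ consecutive misses. In their experiments it costs as much as switching on the whole grid. On a large grid it is therefore important to know how fast its probability can be made to decay in $T_{\max}$, and how many ordinary sensors are needed to do without it.

Existing work does not give this rate. The TTCS literature [1]–[3] develops MDP and POMDP formulations and approximate policies. Both the track property and the $\mathrm{Q_{MDP}}$ policy in [1] select cells by thresholding their predicted probability. Classical search theory gives optimality conditions and algorithms for a moving target over a fixed horizon [4]–[6], as well as examples in which myopic search is not optimal [7]. Ross's conjecture on the optimal policy for two cells was proved only recently [8]. Capture times of an invisible random walker have been bounded on finite graphs, for searchers that move along edges [9]. We know of no earlier determination of the optimal or greedy decay exponent in the plane.

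In this work, we determine both exponents for every planar lattice walk with bounded steps. Several ingredients are classical:

- Diffusive scaling turns a decay exponent into an Ornstein–Uhlenbeck eigenvalue, as in [10].
- A potential of given integral maximizes the principal eigenvalue when the ground state is flat on its support [11], [12].
- Our index has the forward-probability-times-backward-weight form of [5], [6].
- Our converse uses a change of measure in the manner of [13], started by a support-growth argument of the kind used in [14].

The main difficulty is that lattice sensors detect with certainty and may be arranged in arbitrarily fine patterns, so they need not act like a potential. Lemmas 5 and 7 overcome this for general and greedy policies, respectively.

### A. Contributions

1. We find the optimal decay exponent, with a matching converse over all policies. It gives the threshold $27\pi/4$.
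2. We give an index policy that attains this exponent.
3. We find the exponent of the greedy policy and show that it is suboptimal for every sensor budget.
4. We determine the growth of the reacquisition cost on an $N\times N$ grid with safe sensing.

Section II formulates the problem, and Section III defines the exponents and the index policy. Section IV states the results, and Section V evaluates them for standard walks. All proofs are in the Appendix.

### B. Notation

Time is denoted by $t$ and the number of sensors by $k$. We write $f_+=\max(f,0)$, and $g$ for the standard Gaussian density on $\mathbb R^2$. For functions on a lattice, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the $\ell^2$ inner product and norm. The constant $C$ may change from line to line.

## II. Problem Formulation

### A. Process Model

The target position $x_t\in\mathbb Z^2$ has independent, identically distributed steps. The steps take finitely many values, not all on one line, and have mean $\bar x$ and covariance $\Sigma$. Let $\Gamma$ be the lattice generated by differences of possible steps. The initial belief, that is, the law of $x_0$, is finitely supported in one coset of $\Gamma$. Every Track-MDP belief for such a walk has this form.

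We use the coordinates $X_t=\Sigma^{-1/2}(x_t-t\bar x)$, in which a step $\xi$ has mean zero and identity covariance. Then $X_t$ lies in a translate $\Gamma_t$ of a fixed lattice. Its cell area $\alpha$ and the area $\kappa$ sensed per step are

$$\alpha=\frac{[\mathbb Z^2:\Gamma]}{\sqrt{\det\Sigma}},\qquad \kappa=k\alpha .$$

Let $p_t$ be the law of $X_t-X_0$, and put $(Pf)(y)=\sum_xf(x)p_1(y-x)$.

### B. Observation Model

As in [1], the action at time $t$ is a set $a_t$ of cells. The target is observed if $X_t\in a_t$, which we call a *hit*. Otherwise the controller learns only that it missed. Let $\tau\ge1$ be the time of the first hit.

Before $\tau$ all observations are misses. A deterministic policy is therefore a *schedule* $(a_1,a_2,\dots)$, and a randomized policy is a mixture of schedules. For a schedule, the function $u_t(x)=\Pr(\tau>t,X_t=x)$ satisfies

$$u_t(x)=\mathbb 1_{\{x\notin a_t\}}(Pu_{t-1})(x).$$

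The *greedy policy* senses the $k$ cells with the largest values of $Pu_{t-1}$, breaking ties arbitrarily. It is the fixed-budget counterpart of the $\mathrm{Q_{MDP}}$ rule.

### C. Constraints and Assumptions

**Sensor budget.** We add to the model of [1] the constraint $|a_t|\le k$, where $k\ge1$. The active cells may be anywhere. The controller may know the motion model, so our converse also applies to learned policies.

**Lost target.** The target is *lost* if its initial belief has more than $k^2$ cells in its support. This holds, for example, after $2k$ steps without sensing.

### D. An Example

For the simple random walk, $\Sigma=I/2$ and $[\mathbb Z^2:\Gamma]=2$, so $\kappa=4k$. Four sensors detect this walk at every step if its starting cell is known. Some assumption that the target is lost is thus necessary for a lower bound.

## III. The Reacquisition Exponents

### A. Definition of the Exponents

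For $y\in\mathbb R^2$ write $s=|y|^2/2$. The Ornstein–Uhlenbeck generator $\mathcal L=\frac12\Delta-\frac12y\cdot\nabla$ acts on radial functions as $s\partial_s^2+(1-s)\partial_s$.

For $\theta>0$, let $U_\theta(s)=U(-\theta,1,s)$ be Tricomi's function [15, Ch. 13]. It solves

$$sU''+(1-s)U'+\theta U=0,\tag{1}$$

with $U_\theta\sim s^\theta$ and $U_\theta^{(j)}=O(s^{\theta-j})$ at infinity. It is jointly analytic in $\theta\in\mathbb R$ and $s>0$, and $U_0=1$.

Let $\sigma$ and $\sigma_g$ be the largest roots of $U_\theta'=U_\theta/2$ and $U_\theta'=U_\theta$, respectively. Define

$$K(\theta)=2\pi\Big[\big(\theta+\tfrac12\big)\sigma-\frac{\sigma^2}8\Big],\qquad K_g(\theta)=2\pi(\theta+1)\sigma_g .$$

**Lemma 1.** *The roots exist, $\sigma_g<\sigma<4\theta+2$, and $U_\theta'/U_\theta$ is strictly decreasing on $[\sigma_g,\infty)$, where $U_\theta>0$. The functions $K$ and $K_g$ are increasing homeomorphisms of $(0,\infty)$, and $K<K_g$.*

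We put $\Theta=K^{-1}$ and $\Theta_g=K_g^{-1}$. For $\theta=1$ we have $U_1=s-1$, $\sigma=3$ and $\sigma_g=2$. Hence

$$K(1)=\frac{27\pi}{4},\qquad K_g(1)=8\pi .$$

### B. The Index Policy

Define

$$v_\theta(y)=\begin{cases}e^{s/2},&s\le\sigma,\\ e^{\sigma/2}U_\theta(s)/U_\theta(\sigma),&s>\sigma,\end{cases}\qquad \varphi_\theta(y)=\Big(\theta+\frac12-\frac s4\Big)\mathbb 1_{\{s\le\sigma\}} .$$

The function $v_\theta$ is $C^1$ and bounded away from zero, and $\varphi_\theta\ge0$. Direct computation gives

$$\mathcal Lv_\theta=(\varphi_\theta-\theta)v_\theta\quad(s\neq\sigma),\qquad\int\varphi_\theta\,dy=K(\theta).\tag{2}$$

By Lemma 1, $v_\theta^2g$ equals its maximum throughout the support of $\varphi_\theta$. Integration by parts therefore gives

$$\frac12\int|\nabla v_\theta|^2g+K(\theta)\sup(v_\theta^2g)=\theta\int v_\theta^2g .\tag{3}$$

The *index policy* takes $\theta=\Theta(\kappa)$. At time $t$ it senses the $k$ cells with the largest values of

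$$(Pu_{t-1})(x)\,v_\theta(x/\sqrt t).$$

The weight favours outlying cells, where a missed target would be harder to find later.

## IV. Theoretical Results

### A. The Optimal Exponent

**Theorem 2.**

*(a) The index policy satisfies $\Pr(\tau>T)\le CT^{-\Theta(\kappa)}$ for all $T\ge1$.*

*(b) Suppose the target is lost, and let $\theta'>\Theta(\kappa)$. There is $c'>0$ such that every policy satisfies $\Pr(\tau>T)\ge c'T^{-\theta'}$ for all $T\ge1$.*

*The constants may depend on the initial belief.*

The proof is in Appendices B and C.

*Implication for safe sensing.* The least probability that a lost target triggers the safe action is $T_{\max}^{-\Theta(\kappa)+o(1)}$. Without the safe action, $\mathbb E\tau<\infty$ is achievable if $\kappa>27\pi/4$ and impossible if $\kappa<27\pi/4$. Equality cannot occur when the step probabilities are rational, because $\kappa$ is then algebraic.

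### B. Comparison with the Greedy Policy

**Theorem 3.** *If the target is lost, the greedy policy satisfies*

$$\Pr(\tau>T)=T^{-\Theta_g(\kappa)+o(1)}.$$

The proof is in Appendix D.

*Implication for thresholding.* Since $\Theta_g<\Theta$, ranking cells by predicted probability alone loses a power of $T$ at every budget. For $27\pi/4<\kappa<8\pi$, the expected reacquisition time is finite under the index policy and infinite under the greedy policy.

### C. Cost on a Finite Grid

**Theorem 4.** *Consider a lost, zero-mean target with a fixed initial belief on the $N\times N$ grid centred at the origin. Each active sensor costs $c>0$ per step, the safe action costs $cN^2$, and $T_{\max}=\lfloor N^\beta\rfloor$ with $0<\beta<2$. The least expected cost until the target is observed or exits is*

$$N^{2-\beta\Theta(\kappa)+o(1)}\ \text{ if }\beta\Theta(\kappa)<2,\qquad O(1)\ \text{ if }\beta\Theta(\kappa)>2 .$$

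*In particular, it is bounded for some $\beta<2$ if and only if $\kappa>27\pi/4$.*

The proof is in Appendix E.

## V. Numerical Values

From $U_2=s^2-4s+2$ we obtain $K(2)=\pi(\frac{29}2+3\sqrt6)$ and $K_g(2)=6\pi(3+\sqrt3)$. The table gives the least $k$ for which each moment is finite for a lost target. The entries follow from Theorems 2 and 3.

| Step uniform on | $\alpha$ | $\mathbb E\tau$, optimal | $\mathbb E\tau$, greedy | $\mathbb E\tau^2$, optimal | $\mathbb E\tau^2$, greedy |
|---|---|---|---|---|---|
| 4 neighbours | 4 | 6 | 7 | 18 | 23 |
| 4 neighbours and the current cell | 5/2 | 9 | 11 | 28 | 36 |
| $3\times3$ block | 3/2 | 15 | 17 | 46 | 60 |

**Remark 1.** For integer $\theta$, $U_\theta$ is a multiple of the Laguerre polynomial, whose largest zero is $(4+o(1))\theta$ [15, §18.16]. The roots $\sigma_g,\sigma$ lie between this zero and $4\theta+2$. By monotonicity, $K(\theta)\sim4\pi\theta^2$ and $K_g(\theta)\sim8\pi\theta^2$. Thus the optimal exponent grows only as $\sqrt k$, and the greedy policy needs asymptotically twice as many sensors to match it.

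## VI. Conclusion

We determined how quickly a lost random walk can be reacquired with a fixed number of sensors, both optimally and greedily. The motion model enters only through $\alpha$. The results are asymptotic, and the proofs give no practical bound on the $o(1)$ terms. They leave open the finiteness of $\mathbb E\tau$ exactly at the thresholds. They also do not cover position-dependent kernels such as those simulated in [1].

## References

[1] A. M. Subramaniam, A. Gerogiannis, J. Z. Hare and V. V. Veeravalli, "Track-MDP: Reinforcement learning for target tracking with controlled sensing," arXiv:2407.13995, 2024.

[2] A. M. Subramaniam, A. Gerogiannis, J. Z. Hare and V. V. Veeravalli, "Track-MDP++," *Proc. IEEE MILCOM*, 2025.

[3] G. K. Atia, V. V. Veeravalli and J. A. Fuemmeler, "Sensor scheduling for energy-efficient target tracking in sensor networks," arXiv:1009.2997.

[4] O. Hellman, "On the optimal search for a randomly moving object," *SIAM J. Appl. Math.*, vol. 22, 1972.

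[5] S. S. Brown, "Optimal search for a moving target in discrete time and space," *Oper. Res.*, vol. 28, 1980.

[6] A. R. Washburn, "Search for a moving target: The FAB algorithm," *Oper. Res.*, vol. 31, 1983.

[7] A. F. de Paula Neto, *Myopic Search Plans*, thesis, Naval Postgraduate School, 1978.

[8] Y. Li, "A proof of Ross's conjecture for two-site moving-target search," arXiv:2608.09368, 2026.

[9] A. Kehagias, D. Mitsche and P. Prałat, "Cops and invisible robbers: The cost of drunkenness," arXiv:1201.0946.

[10] L. Breiman, "First exit times from a square root boundary," *Proc. Fifth Berkeley Symp.*, 1967.

[11] H. Egnell, "Extremal properties of the first eigenvalue of a class of elliptic eigenvalue problems," *Ann. Scuola Norm. Sup. Pisa*, vol. 14, 1987.

[12] G. Buttazzo, A. Gerolin, B. Ruffini and B. Velichkov, "Optimal potentials for Schrödinger operators," arXiv:1305.0406.

[13] M. D. Donsker and S. R. S. Varadhan, "Asymptotic evaluation of certain Markov process expectations for large time, I," *Comm. Pure Appl. Math.*, vol. 28, 1975.

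[14] T. V. Abramovskaya, F. V. Fomin, P. A. Golovach and M. Pilipczuk, "How to hunt an invisible rabbit on a graph," *European J. Combin.*, vol. 52, 2016.

[15] *NIST Digital Library of Mathematical Functions*.

[16] R. N. Bhattacharya and R. Ranga Rao, *Normal Approximation and Asymptotic Expansions*, Wiley, 1976.

## Appendix

We use the lattice local limit theorem [16, §22]: $tp_t(z)-\alpha g(z/\sqrt t)\to0$ uniformly over the coset containing $X_t-X_0$. On that coset, for each $A$,

$$p_t(z)\le\frac{C_0}t\quad(t\ge1),\qquad p_t(z)\ge \frac{c_A}t>0\quad(|z|\le A\sqrt t,\ t\text{ large}).\tag{4}$$

We also use Donsker's theorem, under which expectations converge uniformly over any family of uniformly bounded, uniformly Lipschitz path functionals. The operator $P$ preserves constants and total mass, and it contracts $\ell^2$. All estimates are uniform in the offsets of the lattices $\Gamma_t$, so we may shift the origin and the clock.

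### A. Proof of Lemma 1

Let $(s_0,\infty)$ be the maximal interval on which $U=U_\theta$ is positive. On it, (1) gives

$$se^{-s}U'(s)=\theta\int_s^\infty e^{-r}U(r)\,dr>0 .$$

If $s_0=0$, this forces $U\to-\infty$ at $0$, a contradiction. So $s_0>0$ and $U(s_0)=0<U'(s_0)$. Thus $q=U'/U$ is positive, and it tends to $\infty$ at $s_0$ and to $0$ at infinity. Moreover,

$$sq'=sq(1-q)-q-\theta .$$

Hence $q'<0$ wherever $q\ge1$. At a critical point with $q<1$ we have $sq''=q(1-q)>0$. Every critical point is therefore a strict local minimum. Since $q\to0$, it would be followed by a local maximum, which is impossible. So $q'<0$ throughout, and the roots $\sigma_g<\sigma$ exist. At $q=1/2$, the inequality $q'<0$ reads $\sigma<4\theta+2$.

For $\theta<\theta'$, on the common interval of positivity,

$$se^{-s}(U_{\theta'}'U_\theta-U_\theta'U_{\theta'})=(\theta'-\theta)\int_s^\infty e^{-r}U_\theta U_{\theta'}\,dr>0 .$$

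Thus $q_{\theta'}>q_\theta$ there, and both roots increase strictly with $\theta$. Using $\sigma<4\theta+2$, we see that $K$ and $K_g$ increase strictly to infinity.

For $\theta'$ near $\theta$, the function $U_{\theta'}$ is positive on $[4\theta+3,\infty)$ and on any fixed compact subinterval of $(s_0,\infty)$. On such subintervals $q_{\theta'}\to q_\theta$ uniformly, so both roots are continuous. The same argument with $U_0=1$ shows that they tend to $0$ as $\theta\to0$.

Finally, let $w$ equal $e^s$ for $s\le\sigma_g$ and the matching multiple of $U_\theta$ beyond. It is $C^1$, and $\mathcal Lw=(\varphi_g-\theta)w$, where $\varphi_g=(1+\theta)\mathbb 1_{\{s\le\sigma_g\}}$ has integral $K_g(\theta)$. Integration by parts gives

$$\frac12\int|\nabla v_\theta|^2g+\int(\varphi_g-\theta)v_\theta^2g=\frac12\int|\nabla(v_\theta/w)|^2w^2g>0 .$$

Comparison with (3) yields $K_g(\theta)>K(\theta)$. ∎

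### B. Proof of Theorem 2(a)

Let $\theta=\Theta(\kappa)$ and $H_t(x)=t^\theta v_\theta(x/\sqrt t)$. By (2), off the circle $|x|^2=2\sigma t$,

$$\partial_tH+\tfrac12\Delta H=t^{-1}\varphi_\theta(x/\sqrt t)H .$$

For $j\le3$ and $s\ne\sigma$ we have $|\nabla^jv_\theta|\le Cv_\theta/(1+|y|)^j$. Also $v_\theta$ is $C^1$ across the circle. Taylor's formula gives

$$\mathbb EH_{t+1}(x+\xi)\le\big(1+\nu_t(x)+Ct^{-3/2}\big)H_t(x),\tag{5}$$

where $\nu_t(x)$ equals $\varphi_\theta(x/\sqrt t)/t$, plus $C/t$ on the $O(\sqrt t)$ cells within bounded distance of the circle.

By (2), $\sum_x\nu_t(x)=k+O(t^{-1/2})$. Rescale $\nu_t$ so that its sum is exactly $k$. This changes each value by $O(t^{-3/2})$, so (5) remains valid. For large $t$ we have $0\le\nu_t\le1$.

Put $f_t=H_t\,Pu_{t-1}$ and $F_t=\sum_xf_t(x)$. The index policy removes the $k$ largest values of $f_t$, so $\sum_{a_t}f_t\ge\langle\nu_t,f_t\rangle$ for large $t$. Hence

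$$F_{t+1}\le F_t-\sum_{a_t}f_t+\langle\nu_t,f_t\rangle+Ct^{-3/2}F_t\le(1+Ct^{-3/2})F_t .$$

Thus $F_t$ is bounded. The claim follows from $F_T\ge T^\theta(\inf v_\theta)\Pr(\tau\ge T)$. ∎

### C. Proof of Theorem 2(b)

**Definition 1.** A *window* is a time interval $W=(r,r+L]$. For a fixed schedule, let

$$h_W(x,y)=\Pr(\text{hit in }W\mid X_r=x,\ X_{r+L}=y).$$

For a function of the two endpoints, write $[f]=\sum_{x,y}p_L(y-x)f(x,y)$. The *capacity* of $W$ is $[h_W]$.

Once the increments of a path are fixed, at most $k$ starting points produce a hit at any given time. Hence $[h_W]\le kL$.

We first show that, at some bounded time scale, almost all capacity comes from small conditional hit probabilities.

**Lemma 5.** *For every $\varepsilon\in(0,1)$ there is an integer $L_*$ with the following property. Take any schedule and any time interval $I$ whose length is divisible by $L_*$. Then $I$ can be partitioned into windows of a common length $L$ dividing $L_*$, with functions $0\le w_W\le\min(h_W,\varepsilon)$ such that*

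$$\sum_W[h_W-w_W]\le\varepsilon|I| .$$

*Proof.* Choose an integer $b\ge6k/\varepsilon$, and $A$ with $A^2\ge6k/\varepsilon$. Consider a window of large length $L$ divisible by $b$, and a path with $X_r=x$. Call a hit at time $t$ *regular* if $L/b<t-r\le L-L/b$ and the path has stayed within $A\sqrt L$ of $x$ up to time $t$.

Let $e(x)$ be the probability of a regular hit. Let $e(x,y)$ be its probability given $X_{r+L}=y$ when $|y-x|\le A\sqrt L$, and zero otherwise. The path leaves the ball with probability at most $2/A^2$, by Kolmogorov's inequality. Counting starting points as above gives

$$[h_W-e]\le 2kL/b+2kL/A^2\le2\varepsilon L/3 .$$

The Markov property at time $r+L-L/b$ and (4) give $e(x,y)\le(C_0b/c_A)e(x)$. Put $\eta=\varepsilon c_A/(C_0b)$ and $w_W(x,y)=e(x,y)\mathbb 1_{\{e(x)\le\eta\}}$. Then $w_W\le\min(h_W,\varepsilon)$, and

$$[h_W-w_W]\le2\varepsilon L/3+|\{x:e(x)>\eta\}|.\tag{6}$$

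Let $R\ge6kC_0b/\eta$ be a multiple of $b$. Assume $R$ divides $L$, and split $W$ into equal windows $W_1,\dots,W_R$. Fix $x$ with $e(x)>\eta$, and let $f_i$ be the probability of a regular hit in $W_i$. By (4), $f_i\le kC_0b/R\le\eta/6$, whereas $\sum_if_i>\eta$. So at least three indices have $f_i\ge\eta/(2R)$. Choose two of them, $i$ and $j\ge i+2$.

Let $r_j$ be the left endpoint of $W_j$. Since $r_j-r\ge L/b$,

$$f_j\le\frac{C_0b}L\sum_{|z-x|\le A\sqrt L}\Pr(\text{hit in }W_j\mid X_{r_j}=z).$$

The first regular hit in $W_i$ precedes $r_j$ by at least $L/R$ steps. From that hit, (4) shows that each $z$ in the sum is reached at time $r_j$ with probability at least $c_{2A\sqrt R}/L$. Both windows are therefore hit with probability at least

$$c_1:=\frac{c_{2A\sqrt R}}{C_0b}\Big(\frac\eta{2R}\Big)^2,$$

which does not depend on $L$. Since $P$ preserves counting measure, summing over starting points gives

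$$c_1|\{x:e(x)>\eta\}|\le\sum_{i=1}^R[h_{W_i}]-[h_W].\tag{7}$$

Now partition $I$ at each scale $L_0R^j$, $0\le j\le J$, where $L_0$ is large and $J\ge3k/(c_1\varepsilon)$. The total capacity is nonincreasing in $j$ and lies in $[0,k|I|]$. For some $j\ge1$, it drops by at most $k|I|/J$ from scale $j-1$ to scale $j$. At this scale (6) and (7) prove the lemma, with $L_*=L_0R^J$. ∎

Let $B_t=\{x\in\Gamma_t:|x|\le\sqrt t\}$, so that $|B_t|\sim\pi t/\alpha$.

**Lemma 6.** *Let $\theta'>\Theta(\kappa)$ and $0<\delta<\pi/(3\alpha)$. There are integers $\Lambda\ge2$ and $n_0$ such that the following holds for every schedule, every positive multiple $n$ of $n_0$, and every $b>0$. If $u_n\ge b/n$ on at least $\delta n$ cells of $B_n$, then*

$$u_{\Lambda n}\ge\frac{\Lambda^{-\theta'}b}{\Lambda n}$$

*on all but at most $\delta\Lambda n$ cells of $B_{\Lambda n}$.*

*Proof.* Fix $\theta''\in(\Theta(\kappa),\theta')$ and write $\Lambda=2\lambda$ with an integer $\lambda\ge3$. Constants in this proof do not depend on $\lambda$, and $n$ is taken large last.

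*Step 1: a tilted Brownian motion.* Truncate $v_{\Theta(\kappa)}$ at a high level, mollify it and normalize it. By (3), this gives a smooth $v>0$, constant outside a compact set, with $\int v^2g=1$ and

$$\mathcal D+\kappa M<\theta'',\qquad \mathcal D=\tfrac12\int|\nabla v|^2g,\qquad M=\sup v^2g .$$

Put $V=\mathcal Lv/v$. For a Brownian path $\omega$ from the origin, define

$$\Phi(\omega)=v\Big(\frac{\omega_2}{\sqrt2}\Big)\,v\Big(\frac{\omega_\lambda}{\sqrt\lambda}\Big)\exp\Big(-\int_2^\lambda V\Big(\frac{\omega_t}{\sqrt t}\Big)\frac{dt}t\Big).$$

In logarithmic time, $\omega_t/\sqrt t$ is stationary and reversible with generator $\mathcal L$. Apply the Feynman–Kac formula forwards and backwards. It shows that $\Phi$ is a probability density, under which $\omega_t/\sqrt t$ has density $v^2g$ for all $t\in[2,\lambda]$. Also $-\int Vv^2g=\mathcal D$.

Multiply $\Phi$ by compactly supported Lipschitz cutoffs of $\omega_2/\sqrt2$ and $\omega_\lambda/\sqrt\lambda$, and renormalize. Call the result $\Psi$. The discarded probability can be made arbitrarily small with cutoffs independent of $\lambda$. Since $V$ and $\log v$ are bounded, there are constants with $\mathcal D'+\kappa M'<\theta''$ such that:

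- $\Psi$ is bounded and Lipschitz, and it vanishes unless $|\omega_2|\le C$ and $|\omega_\lambda|\le C\sqrt\lambda$;
- $\mathbb E[\Psi\log\Psi]\le\mathcal D'\log\lambda+C$;
- under $\Psi$, the density of $\omega_t$ is at most $M'/t$ for $t\in[2,\lambda]$.

*Step 2: a tilted walk.* Take $F\subseteq B_n$ and $G\subseteq B_{\Lambda n}$ with $|F|\ge\delta n$ and $|G|\ge\delta\Lambda n$. Let $\mathbb P$ be the law of the walk on $[n,\Lambda n]$ with $X_n$ uniform on $F$. Write $\Psi_n$ for $\Psi$ evaluated on the interpolated path $X_{nt}/\sqrt n$. Fix $x_*\in\Gamma_0$ within bounded distance of the origin.

Define a law $\mathbb Q$ as follows. On $[2n,\lambda n]$, use the walk started from $x_*$ at time $0$, reweighted by $\Psi_n/Z_n$. The normalizer $Z_n$ tends to $1$. Independently, choose $X_n$ uniform on $F$ and $X_{\Lambda n}$ uniform on $G$. Fill the two gaps with random walk bridges. By (4), on the support of $\mathbb Q$,

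$$\frac{d\mathbb Q}{d\mathbb P}=\frac{p_{2n}(X_{2n}-x_*)}{p_n(X_{2n}-X_n)}\cdot\frac{\Psi_n}{Z_n}\cdot\frac1{|G|\,p_{\lambda n}(X_{\Lambda n}-X_{\lambda n})}\le C\Psi_n .$$

Donsker's theorem then bounds the relative entropy:

$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\mathcal D'\log\lambda+C .\tag{8}$$

*Step 3: exposure to the sensors.* Apply Lemma 5 on $(n,\Lambda n]$, with $\varepsilon<1/2$ and $L_*$ dividing $n$. For a window $(r,r+L]$, put

$$\rho(x,y)=\mathbb Q(X_r=x,X_{r+L}=y)/p_L(y-x).$$

For a window in $[2n,\lambda n]$ we have $\rho(x,y)=\mathbb E[p_{2n}(X_{2n}-x_*)\Psi_n]/Z_n$. Here the path consists of a backward walk from $x$, a bridge from $x$ to $y$, and a forward walk from $y$. The bridge has bounded length and disappears under scaling.

By the local limit theorem and Donsker's theorem, $n\rho(x,y)/\alpha$ differs by a uniform $o(1)$ from the density of $\omega_{r/n}$ at $x/\sqrt n$ under $\Psi$. Hence $\rho\le(\alpha M'+o(1))/r$. Taking $L=0$ gives the same bound for one-point marginals.

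On each end segment, these marginal bounds and (4) show that $\mathbb Q$ is at most $C$ times the law of a free walk with the same initial marginal. So $\rho\le C/n$ on the first segment and $\rho\le C/(\lambda n)$ on the last. Since $[w_W]\le kL$,

$$\mathbb E_{\mathbb Q}\sum_Ww_W\le\kappa M'\log\lambda+C .\tag{9}$$

*Step 4: survival.* Under $\mathbb P$, hits in different windows are independent given all window endpoints. Every one-point marginal of $\mathbb P$ is at most $1/(\delta n)$. Lemma 5 and Jensen's inequality give

$$\begin{aligned}
\mathbb P(\text{no hit},\,X_{\Lambda n}\in G)&\ge\mathbb E_{\mathbb P}\Big[\mathbb 1_G(X_{\Lambda n})\prod_W(1-w_W)\Big]-\frac{\varepsilon\Lambda}\delta\\
&\ge\exp\Big(-\mathrm{KL}(\mathbb Q\|\mathbb P)-\frac{\mathbb E_{\mathbb Q}\sum_Ww_W}{1-\varepsilon}\Big)-\frac{\varepsilon\Lambda}\delta .
\end{aligned}$$

Choose $\varepsilon$ small in terms of $\Lambda$. By (8) and (9), the right side is then at least $c_2\Lambda^{-\theta''}$, with $c_2>0$ independent of $\Lambda$.

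Let $F$ be the set in the hypothesis. Suppose that the set $G$ of cells violating the conclusion has at least $\delta\Lambda n$ elements. Then

$$\delta bc_2\Lambda^{-\theta''}\le\sum_Gu_{\Lambda n}\le Cb\Lambda^{-\theta'},$$

which is false for large $\Lambda$. ∎

*Proof of Theorem 2(b).* Let $S_t$ be the support of $u_t$. Choose three possible steps $z$, $z+e$, $z+f$ that are not collinear. A finite set $S$ meets at least $\sqrt{|S|}$ lines parallel to one of $e,f$, say $e$. Each such line contains a point of $(S+e)\setminus S$. Therefore

$$|S_{t+1}|\ge|S_t|+\big\lceil\sqrt{|S_t|}\,\big\rceil-k .$$

Since $|S_0|>k^2$, the sizes increase strictly, and $|S_t|\ge t^2/25$ for large $t$, uniformly over schedules. For large $t$, the set $S_t$ also lies in a ball of radius $Ct$, with $C$ depending only on the step law.

Cover this ball by balls of radius $\sqrt n$. We obtain $\delta_0>0$, depending only on the step law, such that for any $n\ge1$ and all large $t$, some ball of radius $\sqrt n$ contains $\delta_0n$ cells of $S_t$.

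Take $\delta\le\delta_0$ in Lemma 6, take $n=n_0$ large, and fix such a time $t_0$. On $S_{t_0}$, the function $u_{t_0}$ has a positive lower bound independent of the schedule. Move the origin to the centre of the ball, and shift the clock so that $t_0$ reads $n_0$.

Because $\delta<\pi/(3\alpha)$, the conclusion of Lemma 6 implies its hypothesis at time $\Lambda n$, with $b$ replaced by $\Lambda^{-\theta'}b$. By iteration, the surviving mass at time $\Lambda^jn_0$ is at least $\delta b\Lambda^{-j\theta'}$. Monotonicity in $T$ proves the claim for schedules, and averaging proves it for randomized policies. ∎

### D. Proof of Theorem 3

Throughout this section the policy is greedy, and $m_t=\max u_t$. The sequence $m_t$ is nonincreasing, and

$$m_t\le(Pu_{t-1})(y)\le m_{t-1}\qquad(y\in a_t).\tag{10}$$

The next lemma shows that, on large scales, greedy sensing only cuts off the top of the belief.

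**Lemma 7.** *For every $\gamma>0$ there are $L$ and $C_\gamma$ with the following property. Suppose that on $n\le t\le n'$ we have $0\le Y_t\le\min(b,m_t)$, with $Y_n\le u_n$ and $Y_t\le PY_{t-1}$ for $t>n$. Then $d_t=(Y_t-u_t)_+$ satisfies*

$$\|P^Ld_t\|^2\le b^2\Big[\gamma(n'-n)+C_\gamma\Big(1+\log\frac{m_n}{m_{n'}}\Big)\Big].$$

*Proof.* We have $d_n=0$ and $d_t\le Pd_{t-1}+b\mathbb 1_{a_t}$. Thus

$$\|P^Ld_t\|^2\le\|P^Ld_{t-1}\|^2+2b\sum_{y\in a_t}I_t(y)+\frac{C_0k^2b^2}L,\tag{11}$$

where $I_t(y)=\langle P^{L+1}d_{t-1},P^L\mathbb 1_{\{y\}}\rangle\le b$.

Let $j=\lceil\beta L\rceil$, where $\beta,\eta>0$ will be small. Call $t$ *good* if $t-j\ge n$ and $m_{t-j}\le(1+\eta)m_t$. By telescoping, at most $j+j\log(m_n/m_{n'})/\log(1+\eta)$ times are not good.

Let $t$ be good and $y\in a_t$. Since $Y_{t-j}\le\min(b,m_{t-j})$, we have $d_{t-j}\le b(1-u_{t-j}/m_{t-j})$. By (10), $(P^ju_{t-j})(y)\ge m_t$. Hence $(P^jd_{t-j})(y)\le b\eta$. For any $A$ and large $L$, (4) then gives

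$$\frac1L\sum_{|x-y|\le A\sqrt L}d_{t-j}(x)\le C_{A,\beta}\,b\eta .\tag{12}$$

Iterating the inequality for $d_t$ gives $Pd_{t-1}\le P^jd_{t-j}+b\sum_{i=1}^{j-1}P^i\mathbb 1_{a_{t-i}}$. The sum contributes at most $C_0bkj/L$ to $I_t(y)$.

The first term contributes $\mathbb E\,d_{t-j}(y+S)$, where $S$ is a difference of independent walks of lengths $L$ and $L+j$. We have $\mathbb E|S|^2\le6L$, and the atoms of $S$ are at most $C_0/L$. By (12),

$$I_t(y)/b\le C_0kj/L+6/A^2+C_0C_{A,\beta}\,\eta .$$

Choose $A$ large and $\beta$ small, and then $L$ large and $\eta$ small. The increment in (11) is then at most $\gamma b^2$ at good times. It is at most $Cb^2$ at all other times. ∎

Fix $\theta>0$. It suffices to show that $\Pr(\tau>T)\ge T^{-\theta-o(1)}$ when $\kappa<K_g(\theta)$, and that $\Pr(\tau>T)\le T^{-\theta+o(1)}$ when $\kappa>K_g(\theta)$. Below, $C$ depends only on $\theta$, $k$ and the step law, and $n$ is taken large last.

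**The comparison profile.** Let $\zeta(y)=1$ for $s\le\sigma_g$, and let $\zeta$ be the matching multiple of $e^{-s}U_\theta(s)$ beyond. It is $C^1$ and strictly decreasing outside its plateau. Put

$$\zeta_t(x)=\zeta(x/\sqrt t),\qquad\psi_t(x)=e^{-|x|/\sqrt t},\qquad D_t=\{|x|^2\le2\sigma_gt\}.$$

For $n\le t\le2n$, let $b_t=(t/n)^{-1-\theta}$ and $Z_t=b_t\zeta_t$. By (1), $\partial_tZ=\frac12\Delta Z$ outside $D_t$. Inside, $\partial_tZ<0=\Delta Z$. Taylor's formula gives

$$Z_t\le PZ_{t-1}+e_t\ \text{ everywhere},\qquad PZ_{t-1}\le Z_t+e_t\ \text{ outside }D_t .\tag{13}$$

Here $e_t=Cn^{-3/2}\psi_n+Cn^{-1}\mathbb 1_{N_t}$, and $N_t$ is the set of cells within bounded distance of $\partial D_t$.

For $j\le n$, boundedness of the steps gives $P^j\psi_n\le C\psi_n$ and $P^j\mathbb 1_{N_t}\le C\psi_n^2$. A ball of radius $A\sqrt j$ contains $O(A\sqrt j)$ cells of $N_t$. So (4) and Chebyshev's inequality show that $\sup P^j\mathbb 1_{N_t}\to0$ as $j\to\infty$, uniformly in $t$. Taking the geometric mean of the two bounds, we get $\sum_{i=n+1}^tP^{t-i}e_i\le o(1)\psi_n$.

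Fix $\varepsilon\in(0,1/4)$. Define $r_n=\eta\psi_n$ and $r_t=Pr_{t-1}+e_t$. For small $\eta>0$ and large $n$,

$$r_t\le C\eta\psi_n,\qquad r_{2n}\le b_{2n}\big(\varepsilon\zeta_{2n}+\tfrac\eta2\psi_{2n}\big).\tag{14}$$

For the second bound, note that $\psi_n=\psi_{2n}^{\sqrt2}$. The term in $\psi_{2n}$ therefore suffices for $|x|\ge C\sqrt n$. The term in $\zeta_{2n}$ suffices elsewhere once $\eta$ is small.

Finally, for fixed $L$ and $f\ge0$, the Cauchy–Schwarz inequality gives

$$\sum_{|x|\le C\sqrt n}f(x)\le C\sqrt n\,\|P^Lf\| .\tag{15}$$

**Lower bound, for $\kappa<K_g(\theta)$.** We choose $\eta$, then $\eta_1\le\eta$, and then $L$. Let $\mathcal I(n,b)$ be the statement

$$\big\|P^L\big(b(\zeta_n-\eta\psi_n)-u_n\big)_+\big\|\le\eta_1b\sqrt n .$$

We claim that for large $n$ with $\log(m_n/m_{2n})\le\sqrt n$,

$$\mathcal I(n,b)\ \Longrightarrow\ \mathcal I\big(2n,\,(1-\varepsilon)(1-2\varepsilon)2^{-1-\theta}b\big).\tag{16}$$

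Rescale $u$ so that $b=1$. Put $d=(Z_n-r_n-u_n)_+$ and

$$\lambda_t=\min\Big\{1,\min_{n\le i\le t}\frac{m_i}{b_i}\Big\},\qquad Y_t=\lambda_t(Z_t-r_t-P^{t-n}d)_+ .$$

By (13), $Y$ satisfies the hypotheses of Lemma 7. Choose $L$ from that lemma so that $\|P^Ld_t\|\le2^{-3-\theta}\eta_1\sqrt n$. Then (14) and (15) give

$$\sum_{D_t}(\lambda_tb_t-u_t)_+\le C\eta n .\tag{17}$$

We show that $\lambda_{2n}\ge1-\varepsilon$. Set $\lambda_{n-1}=1$, and call $t$ a *record* if $\lambda_t\ne\lambda_{t-1}$. At a record, $m_t=\lambda_tb_t$.

A single record lowers $\lambda$ by at most $C\eta$. For $t=n$, this follows from $\mathcal I(n,1)$ and (15). For $t>n$, sum the inequality $u_t\ge P\min(u_{t-1},1)-\mathbb 1_{a_t}$ over a bounded enlargement of $D_{t-1}$, and use (17).

Next consider records $t<t'\le t+\delta n$, and put $h=m_t-m_{t'}$. Since $\kappa<K_g(\theta)$, we can fix a smooth $\chi:\mathbb R^2\to[0,1]$, supported in $\{s<\sigma_g\}$, with $\mu:=\kappa/\int\chi<1+\theta$. Let $\chi_t=\chi(\cdot/\sqrt t)$. For $t\le i\le t'$, let $G_i=m_t-u_i\ge0$. We have

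$$G_i\le PG_{i-1}+m_t\mathbb 1_{a_i},\qquad\mathbb E\chi_t(\cdot+\xi)\le\chi_t+\frac Cn\mathbb 1_{D_t}.$$

By (17), $\langle G_t,\chi_t\rangle\le C\eta n$. Since $\lambda_ib_i\ge m_{t'}$, (17) also gives $\sum_{D_t}G_i\le Cn(h+\eta)$. Finally, $G_{t'}\ge h$. Summing over $i$ yields

$$(1+o(1))\frac{kt}\mu h\le\langle G_{t'},\chi_t\rangle\le km_t(t'-t)+C\delta nh+C\eta n .$$

For small $\delta$, chosen independently of $\eta$, it follows that $m_{t'}\ge m_t(t'/t)^{-1-\theta}-C\eta$. That is, $\lambda_{t'}\ge\lambda_t-C\eta$.

Split $[n,2n]$ into $O(1/\delta)$ intervals of length at most $\delta n$, and apply these two bounds to the first and last record in each. We obtain $\lambda_{2n}\ge1-C\eta/\delta\ge1-\varepsilon$ for small $\eta$.

The function $(\zeta(y)-\eta e^{-|y|})_+$ is supported in a ball of some radius $R\ge1$. By (4), $P^nd\le\|p_{n-L}\|\,\|P^Ld\|\le C\eta_1$. For small $\eta_1$, this is at most $\varepsilon Z_{2n}$ on $|x|\le R\sqrt{2n}$. Together with (14), this gives

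$$Y_{2n}\ge(1-\varepsilon)(1-2\varepsilon)\,b_{2n}(\zeta_{2n}-\eta\psi_{2n}).$$

The bound on $\|P^Ld_{2n}\|$ now proves (16).

To start the induction, use the proof of Theorem 2(b) with density parameter at most $\eta_1^2/(2R^2)$. In the shifted coordinates of that proof, there are arbitrarily large $t$ at which $u_t>0$ on all but $\eta_1^2t/(2R^2)$ cells of $B_t$. Shift the clock again so that this time reads $n=\lfloor t/R^2\rfloor$. Then $\mathcal I(n,b)$ holds with $b$ the least positive value of $u_n$.

By Theorem 2(b) and $|S_t|=O(t^2)$, we have $\log(1/m_t)=O(\log t)$ on the original clock. So the condition preceding (16) holds at every doubling if the starting time is large. By (15), $\mathcal I(n,b)$ implies that the surviving mass is at least $bn/C$. Iterating (16) and letting $\varepsilon\to0$ gives $\Pr(\tau>T)\ge T^{-\theta-o(1)}$.

**Upper bound, for $\kappa>K_g(\theta)$.** We claim that for small $\eta$ and large $n$,

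$$u_n\le b(\zeta_n+\eta\psi_n)\ \Longrightarrow\ u_{2n}\le(1+\varepsilon)^22^{-1-\theta}b\,(\zeta_{2n}+\eta\psi_{2n}).\tag{18}$$

Again take $b=1$, and now put $\lambda_t=\max\{1,\max_{n\le i\le t}m_i/b_i\}$. By induction, $u_t\le\lambda_t(Z_t+r_t)$. This follows from (13) outside $D_t$, and from the definition of $\lambda_t$ inside. Also $\lambda_n\le1+\eta$ and $\lambda_t\le(1+C/n)\lambda_{t-1}$ for $t>n$.

Consider records $t<t'\le t+\delta n$, defined as before, and put $h=m_t-m_{t'}$. By (10) and (14), a sensor $x\in a_i$ with $t<i\le t'$ satisfies

$$\lambda_{t'}b_{t'}=m_{t'}\le\lambda_{t'}\big((PZ_{i-1})(x)+C\eta\big).$$

Hence $\zeta_{t'}(x)\ge1-C(\delta+\eta)$, so the sensor lies in a slight enlargement of $D_t$.

The function $P^{t'-t}u_t-u_{t'}$ consists of the removed mass, propagated to time $t'$. By (10), its total is at least $km_{t'}(t'-t)$. By Chebyshev's inequality, at most a fraction $2\sqrt\delta$ of it moves farther than $\delta^{1/4}\sqrt n$. So for any $\varepsilon'>0$, if $\delta$ and $\eta$ are small, a fraction at least $1-\varepsilon'$ of it lies in a disc $D'$ with at most $(1+\varepsilon')2\pi\sigma_gt/\alpha$ cells.

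Apply Lemma 7 on $[t,t']$ to $Y_i=(P^{i-t}u_t-h)_+$, which is at most $m_{t'}$. Both $m_t$ and $m_t/m_{t'}$ are bounded. With $\gamma$ small, the lemma and (15) give

$$P^{t'-t}u_t-u_{t'}\le h+d_{t'},\qquad\sum_{D'}d_{t'}\le\eta n .$$

Summing over $D'$, we get

$$h\ge\mu\,m_{t'}\frac{t'-t}t-C\eta,\qquad\mu=\frac{(1-\varepsilon')\kappa}{(1+\varepsilon')2\pi\sigma_g}.$$

Since $\kappa>K_g(\theta)$, we may choose $\varepsilon'$ with $\mu>1+\theta$. For small $\delta$ this gives $\lambda_{t'}\le\lambda_t+C\eta$. As before, $\lambda_{2n}\le1+C\eta/\delta\le1+\varepsilon$ for small $\eta$. Now (14) proves (18).

The hypothesis of (18) holds for some $b$ at any given time, since $u_n$ has finite support. It bounds the surviving mass by $Cbn$. Iterating and letting $\varepsilon\to0$ gives $\Pr(\tau>T)\le T^{-\theta+o(1)}$. ∎

### E. Proof of Theorem 4

By Azuma's inequality, the target exits within $T_{\max}+2$ steps with probability at most $C\exp(-N^{2-\beta}/C)$. All costs are polynomial in $N$, so we may work on $\mathbb Z^2$ with negligible error. Write $\Theta=\Theta(\kappa)$.

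By Theorem 2(b), the safe action alone costs every policy at least $N^{2-\beta\Theta-o(1)}$ in expectation. By Theorem 2(a), the index policy has expected cost at most

$$C\Big(1+\sum_{t=1}^{T_{\max}}t^{-\Theta}+N^2T_{\max}^{-\Theta}\Big).$$

If $\beta\Theta<2$, this is at most $N^{2-\beta\Theta+o(1)}$, because $\beta<2$. If $\beta\Theta>2$, then $\Theta>1$ and the expression is bounded.

Some $\beta<2$ satisfies $\beta\Theta>2$ exactly when $\Theta>1$. Otherwise $\beta\Theta<2$ for every $\beta<2$. Since $K(1)=27\pi/4$, the last assertion follows. ∎
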